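\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\title{Minimax Option Pricing with Jumps Meets the Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
An option can be priced by a game in which an investor hedges against an adversary who moves the market. Abernethy, Frongillo and Wibisono showed that this price tends to the Black-Scholes price when returns have bounded conditional variance and obey a hard cap that vanishes as trading becomes frequent. We solve their discrete game with the cap removed. For every payoff of at most quadratic growth and every number of rounds, the value is exactly the one-period mean-variance bound of Scarf and Lo, and a hedge that is affine in the current price is optimal. The reason is an embedding theorem: every law on $[0,\infty)$ with the right mean and variance is the terminal law of a martingale that obeys the conditional variance identity of geometric Brownian motion.

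We then consider many assets, with prices in $\R^d$ and a matrix bound on the conditional second moments of price changes. Equality now fails, but only by constants that depend neither on the number of assets nor on the number of rounds. For convex payoffs, the value is at least the moment bound with volatility multiplied by a constant $\kappa\in(0.822,0.852)$. For nonnegative payoffs it is at least $1-1/e$ times the moment bound, and for nonnegative convex payoffs at least $\rho\ge0.76$ times that bound. All three constants are best possible, with $\kappa$ and $\rho$ given by a scalar control problem.
\end{abstract}

\section{Introduction}

The seller of a European option owes an amount $g(x)$, where $x$ is the price of an asset on the expiration date. She can offset this liability by trading the asset in the meantime. If the price follows geometric Brownian motion (GBM), the offset can be made perfect, and its cost is the Black-Scholes price \cite{BS}. If she does not trust that model, she can treat the market as an opponent, called Nature, and charge the smallest loss that she can guarantee \cite{DKM}.

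Abernethy, Frongillo and Wibisono \cite{AFW} studied such a game with $n$ rounds and two restrictions on Nature. The first is soft: the conditional second moment of each return is at most what it would be under GBM. The second is hard: no return exceeds a cap $\zeta_n$ in absolute value, where $\zeta_n\to0$ sufficiently slowly. For convex Lipschitz payoffs they found that the value converges to the Black-Scholes price.

A main reason to distrust GBM, however, is that prices jump, and a vanishing cap excludes jumps. In this paper we ask what an option costs when the variance bound is all that the investor knows.

There is an old answer for a single period. One maximizes $\E[g(X)]$ over all terminal prices $X$ with the given mean and variance, as Scarf \cite{Scarf} and Lo \cite{Lo} did. We call the result the \emph{moment bound}. One would expect the game with many rounds to be cheaper, since the investor can rebalance and Nature must respect a constraint after every history. We show that for one asset it is not cheaper at all. \emph{The minimax price equals the moment bound at every trading frequency}, for every payoff of at most quadratic growth (Theorem~\ref{thm:one}). Nature can reach any terminal law that the two moments allow, and we give an explicit urn scheme that does so.

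With $d$ assets and a matrix constraint on price changes, this last statement fails badly. To reach every law with a given covariance, Nature needs a variance budget that is larger by a factor of order $\min(n,d)$ (Proposition~\ref{prop:exact}). Nevertheless, \emph{prices} of convex or nonnegative payoffs stay within universal constants of the moment bound, and we determine the best constants for every $n$ (Theorem~\ref{thm:many}). The extremal contracts are options on the best of many assets.

Three comments help to place these results.
\begin{enumerate}
\item The jumps that matter are not large. Take a one-week at-the-money call at $20\%$ annual volatility. If returns of up to $6\%$ are allowed, then the minimax price is already the full moment bound for every $n$, about $25\%$ above Black-Scholes.
\item The results are algorithmic. If $g$ is a nonnegative maximum of finitely many affine functions, then one semidefinite program yields a hedge whose worst-case loss is within a factor $1.32$ of optimal, for every $n$ and $d$.
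\item For one asset we constrain returns, exactly as in \cite{AFW}. For many assets we constrain price changes and do not require prices to stay positive. We leave open the analogous sharp constants for returns. We also do not have closed forms for $\kappa$ and $\rho$.
\end{enumerate}

\subsection*{Previous Work}

Our one-asset game is the discrete game of \cite{AFW} without the cap. Abernethy, Bartlett, Frongillo and Wibisono \cite{ABFW} proved that the Black-Scholes hedge is asymptotically optimal in a related game, again with vanishing jumps. DeMarzo, Kremer and Mansour \cite{DKM} allow jumps under a pathwise bound on quadratic variation. Lam and Liu \cite{LL} confine returns to given bounded sets, and also treat jumps that arrive at random or are limited in number. These works do not give the value under a conditional variance bound alone.

The one-period problem is well understood. Its dual is a search for a quadratic majorant of the payoff \cite{Isii}, and for piecewise affine convex payoffs it is a semidefinite program \cite{BL,BP}. We turn the majorant into a hedge by the usual quadratic potential argument of online learning \cite{CL}. Our contribution lies in the lower bounds and their sharpness.

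The idea behind our one-asset construction is to release information so that the remaining uncertainty follows a deterministic schedule. This idea comes from information economics. Ely, Frankel and Kamenica \cite{EFK} use it for beliefs on a finite set in order to maximize suspense, and Zhong \cite{Zhong} calls it pure accumulation. Zhong also studies revelation at a geometric time, which is the strategy behind our constant $1-1/e$. For a symmetric two-point law, the additive form of our embedding is the parabolic Az\'ema martingale \cite{Emery}. Other constructions of martingales with a given terminal law, such as \cite{EHJT}, choose the variance rate to fit the law, whereas here the rate is prescribed. We know of no earlier statement of Theorem~\ref{thm:one}, nor of a sharp dimension-free comparison like Theorem~\ref{thm:many}.

\section{The Minimax Option Game with Jumps}

\paragraph{Notation.} We write $|x|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\bar\nu$ for the mean of a probability measure $\nu$. For a process $S=(S_0,\dots,S_n)$ we put $Z_m=S_m-S_{m-1}$ and $\F_m=\sigma(S_0,\dots,S_m)$.

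\subsection{Setting and definitions.}

Throughout, a \emph{payoff} is a Borel function $g$ of the terminal price with $|g(x)|\le C(1+|x|^2)$ for some $C$. The interest rate is zero. We fix $c>0$ for one asset, and a positive definite $d\times d$ matrix $\Sigma$ for many assets.

\begin{definition}[DVC]
A process in $[0,\infty)$ with $S_0=1$ satisfies the \emph{discrete variance constraint} if
\[
\E[Z_m^2\mid\F_{m-1}]\le(e^{c/n}-1)\,S_{m-1}^2\quad\text{a.s.\ for }1\le m\le n.
\]
\end{definition}

\begin{definition}[MVC]
A process in $\R^d$ with $S_0=0$ satisfies the \emph{matrix variance constraint} for $\Sigma$ if
\[
\E[Z_mZ_m^\top\mid\F_{m-1}]\preceq\Sigma/n\quad\text{a.s.\ for }1\le m\le n.
\]
\end{definition}

Neither constraint requires a martingale. By the tower property, it is enough to verify a constraint, or the martingale property, in any filtration to which $S$ is adapted. The two moment bounds are
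\begin{align*}
\Lambda(g)&=\sup\{\E[g(X)]:\ X\ge0,\ \E[X]=1,\ \E[X^2]\le e^c\},\\
\Lambda(g;\Sigma)&=\sup\{\E[g(X)]:\ X\in\R^d,\ \E[X]=0,\ \E[XX^\top]\preceq\Sigma\}.
\end{align*}

Our constants come from a scalar problem that involves neither a payoff nor a dimension.

\begin{definition}
Let $\A_n$ be the set of sequences $A=(A_1,\dots,A_n)$ of nonnegative random variables with $\E[A_m^2\mid A_1,\dots,A_{m-1}]\le1/n$ for all $m$. Write $A^*=\max_mA_m$, and put
\[
\varphi_n(K)=\sup_{A\in\A_n}\E[(A^*-K)_+],\qquad
\kappa_n=\varphi_n(0),\qquad
\rho_n=\inf_{0\le K<1}\frac{\varphi_n(K)}{1-K}.
\]
\end{definition}
Since $\E[(A^*)^2]\le\sum_m\E[A_m^2]\le1$, we have $\rho_n\le\kappa_n\le1$.

\subsection{The pricing games.}

In round $m$ the investor holds $H_m$ shares, where $H_m$ is a Borel function of $S_0,\dots,S_{m-1}$. We require these functions to have at most linear growth, so that her gains are integrable. Nature chooses the law of $S$. The investor's loss is
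\[
L_n(H,S)=\E\Big[g(S_n)-\sum_{m=1}^nH_m\cdot Z_m\Big].
\]
The minimax prices for one asset and for many assets are
\[
V_n(g)=\inf_H\sup_{S\text{ satisfies DVC}}L_n(H,S),\qquad
W_n(g;\Sigma)=\inf_H\sup_{S\text{ satisfies MVC}}L_n(H,S).
\]
Trading gains against a martingale have mean zero. Hence
\begin{equation}\label{eq:mg}
L_n(H,S)=\E[g(S_n)]\quad\text{for every $H$, if $S$ is a square-integrable martingale.}
\end{equation}
We will bound both values by exhibiting strategies, so no minimax theorem is needed.

\section{The Main Results}

We first derive the two main theorems from a sequence of lemmas. The lemmas follow, and the longer computations are in the appendix.

\begin{theorem}\label{thm:one}
For every payoff $g$ on $[0,\infty)$ and every $n\ge1$,
\[
V_n(g)=\Lambda(g).
\]
There are $b\in\R$ and $\gamma\ge0$, independent of $n$, such that $H_m=b+2\gamma e^{c(1-m/n)}S_{m-1}$ is an optimal hedge.
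\end{theorem}

\begin{proof}
Let $H$ be the hedge of Lemma~\ref{lem:hedge}. Then
\begin{align*}
\Lambda(g)&\le\sup\{\E[g(S_n)]:S\text{ is a martingale satisfying DVC}\}&&\text{by Lemma~\ref{lem:urn} with }\psi(y)=e^{c/n}y\\
&\le V_n(g)&&\text{by \eqref{eq:mg}}\\
&\le\sup\{L_n(H,S):S\text{ satisfies DVC}\}\le\Lambda(g)&&\text{by Lemma~\ref{lem:hedge}.}\qedhere
\end{align*}
\end{proof}

For the call $g(x)=(x-K)_+$, Lo's formula \cite{Lo} now gives the exact minimax price:
\[
V_n(g)=\begin{cases}
1-Ke^{-c},&0\le K\le e^c/2,\\[2pt]
\frac12\Big(1-K+\sqrt{(1-K)^2+e^c-1}\Big),&K\ge e^c/2.
\end{cases}
\]
Take $K=1$ and suppose $r=\sqrt{e^c-1}<1$. The price is $r/2$, and its ratio to the Black-Scholes price tends to $\sqrt{\pi/2}\approx1.253$ as $c\to0$. The optimal terminal law is uniform on $\{1-r,1+r\}$, so Nature's martingale stays in $[1-r,1+r]$. Imposing any cap $\zeta\ge2r/(1-r)$ on returns therefore leaves the value unchanged. The example in the introduction is $c=0.04/52$.

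\begin{theorem}\label{thm:many}
Let $n,d\ge1$, let $\Sigma$ be positive definite, and let $g$ be a payoff on $\R^d$. Then $W_n(g;\Sigma)\le\Lambda(g;\Sigma)$, and an affine hedge $H_m=b+2\Gamma S_{m-1}$, with $b,\Gamma$ independent of $n$, guarantees this bound. Conversely:
\begin{enumerate}
\item[(a)] if $g$ is convex, then $W_n(g;\Sigma)\ge\Lambda(g;\kappa_n^2\Sigma)$;
\item[(b)] if $g$ is convex and nonnegative, then $W_n(g;\Sigma)\ge\rho_n\,\Lambda(g;\Sigma)$;
\item[(c)] if $g$ is nonnegative, then $W_n(g;\Sigma)\ge\big(1-(1-1/n)^n\big)\,\Lambda(g;\Sigma)$.
\end{enumerate}
For each $n$, each of these constants is the largest one that is valid in all dimensions. As $n\to\infty$ they converge to their infima $\kappa$, $\rho$ and $1-1/e$, where
\[
0.822<\kappa<0.852\qquad\text{and}\qquad0.76\le\rho\le\kappa.
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:hedge}. For the lower bounds, fix a centered $X$ with $\E[XX^\top]\preceq\Sigma$, and put $f(a)=\E[g(aX)]$.

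Suppose $g$ is convex. Then $f$ is finite and convex, and $f\ge f(0)$ by Jensen's inequality, so $f$ is nondecreasing on $[0,\infty)$. By Lemma~\ref{lem:lift}, \eqref{eq:mg}, Jensen's inequality and the continuity of $f$,
\begin{equation}\label{eq:scalar}
W_n(g;\Sigma)\ge\sup_{A\in\A_n}\E[f(A^*)]\ge f(\kappa_n).
\end{equation}
Taking the supremum over $X$ proves (a).

For (b) we may assume $f(1)>0$. Let $s\ge0$ be a subgradient of $f$ at $1$. If $s\le f(1)$, then
\[
f(\kappa_n)\ge f(1)-s(1-\kappa_n)\ge\kappa_nf(1)\ge\rho_nf(1).
\]
If $s>f(1)$, put $K=1-f(1)/s\in(0,1)$. The function $f$ lies above both its supporting line and zero, so $f(a)\ge f(1)(a-K)_+/(1-K)$. In either case \eqref{eq:scalar} gives $W_n(g;\Sigma)\ge\rho_nf(1)$, and we take the supremum over $X$.

For (c), Nature waits at $0$. In each round of waiting she moves, with probability $1/n$, to an independent copy of $X$, and then stays there. This martingale satisfies MVC, and since $g\ge0$ it has $\E[g(S_n)]\ge(1-(1-1/n)^n)\E[g(X)]$.

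Sharpness is Lemma~\ref{lem:sharp}. The statements about $\kappa$ and $\rho$ are Lemma~\ref{lem:const}.
\end{proof}

The first lemma supplies the investor's strategy.

\begin{lemma}\label{lem:hedge}
For a payoff on $[0,\infty)$ there are $a,b\in\R$ and $\gamma\ge0$ with $g(x)\le a+bx+\gamma x^2$ and $a+b+\gamma e^c=\Lambda(g)$. The hedge $H_m=b+2\gamma e^{c(1-m/n)}S_{m-1}$ has loss at most $\Lambda(g)$ under DVC.

For a payoff on $\R^d$ there are $a\in\R$, $b\in\R^d$ and $\Gamma\succeq0$ with $g(x)\le a+b\cdot x+x^\top\Gamma x$ and $a+\tr(\Gamma\Sigma)=\Lambda(g;\Sigma)$. The hedge $H_m=b+2\Gamma S_{m-1}$ has loss at most $\Lambda(g;\Sigma)$ under MVC.
\end{lemma}

The proof is in Appendix~\ref{app:hedge}. When $g(x)=\max_j(a_j+b_j\cdot x)$, the coefficients are found as in \cite{BL}, by minimizing $a+\tr(\Gamma\Sigma)$ subject to
\[
\begin{pmatrix}\Gamma&(b-b_j)/2\\(b-b_j)^\top/2&a-a_j\end{pmatrix}\succeq0\quad\text{for all }j.
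\]
If also $g\ge0$, Theorem~\ref{thm:many}(b) shows that the resulting hedge is within a factor $1/0.76<1.32$ of optimal.

The second lemma supplies Nature's strategy for one asset. It says that a scalar variance constraint, imposed after every history, restricts the terminal law only through its second moment.

\begin{lemma}\label{lem:urn}
Let $\psi(y)=\alpha_0+\alpha_1y$ with $\alpha_0\ge0$ and $\alpha_1\ge1$, and let $\psi_k$ be its $k$-th iterate. Let $\mu$ be a square-integrable law on $\R^d$ with $\int|x|^2d\mu\le\psi_n(|\bar\mu|^2)$. Then there is a martingale with $S_0=\bar\mu$ and $S_n\sim\mu$, taking values in the closed convex hull of the support of $\mu$, such that
\begin{equation}\label{eq:step}
\E\big[|S_m|^2\mid\F_{m-1}\big]\le\psi(|S_{m-1}|^2)\quad\text{a.s.\ for }1\le m\le n.
\end{equation}
If $\int|x|^2d\mu=\psi_n(|\bar\mu|^2)$, then \eqref{eq:step} holds with equality.
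\end{lemma}

\begin{proof}
We construct the conditional laws $\mu_m$ of the terminal price. For a square-integrable law $\nu$ and $k\ge0$, put
\[
F_k(\nu)=\int|x|^2d\nu-\psi_k(|\bar\nu|^2).
\]
This is the amount by which $\nu$ exceeds the budget for $k$ rounds. The function $F_k$ is concave, $F_k(\delta_x)\le0$ for all $x$, and $F_0(\nu)$ is the total variance of $\nu$.

\emph{One step.} Given $\nu$ and $k$, we define a random law $\nu'$ with $\E[\nu']=\nu$ and $F_k(\nu')\le0$. If $F_k(\nu)\le0$, take $\nu'=\nu$. Otherwise we \emph{split} $\nu$ as follows. For each $x$, the map
\[
\theta\mapsto F_k\big((1-\theta)\nu+\theta\delta_x\big)
\]
is a concave polynomial of degree at most two that is positive at $0$ and nonpositive at $1$. It has exactly one zero $\theta(x)$ in $(0,1]$. Concavity gives $0\ge(1-\theta(x))F_k(\nu)+\theta(x)F_k(\delta_x)$, that is,
\[
\frac1{\theta(x)}\le1+\frac{|F_k(\delta_x)|}{F_k(\nu)}.
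\]
The right side grows at most quadratically, so $N=\int\theta^{-1}d\nu$ is finite. Draw $\xi$ from the law $\nu(dx)/(N\theta(x))$, and set
\[
\nu'=(1-\theta(\xi))\,\nu+\theta(\xi)\,\delta_\xi.
\]
Then $F_k(\nu')=0$, and
\[
\E[\nu']=\frac1N\Big(\int\frac{1-\theta}{\theta}\,d\nu\Big)\nu+\frac1N\int\delta_x\,\nu(dx)=\frac{N-1}N\,\nu+\frac1N\,\nu=\nu.
\]

\emph{Iteration.} Let $\mu_0=\mu$, and obtain $\mu_m$ from $\mu_{m-1}$ by this step with $k=n-m$. Each $\mu_m$ is a mixture of $\mu$ and at most $m$ point masses, with weights that are Borel functions of the draws. Let $(\G_m)$ be the filtration of the draws and let $S_m=\bar\mu_m$. Then $(\mu_m)$ and $(S_m)$ are martingales, and $F_{n-m}(\mu_m)\le0$ for $0\le m\le n$. In particular $\mu_n$ has variance zero. So $\mu_n=\delta_{S_n}$, and $S_n$ has law $\E[\mu_n]=\mu$. The claim about the range follows from $S_m=\E[S_n\mid\G_m]$.

\emph{The constraint.} Whether round $m$ splits is determined by $\G_{m-1}$. If it does not, then $S_m=S_{m-1}$, and the bound holds because $\psi(y)\ge y$. If it does, then $\int|x|^2d\mu_m=\psi_k(|S_m|^2)$ with $k=n-m$. Since $\psi_k$ is affine,
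\[
\psi_k\big(\E[|S_m|^2\mid\G_{m-1}]\big)=\int|x|^2d\mu_{m-1}\le\psi_{k+1}(|S_{m-1}|^2).
\]
As $\psi_k$ is strictly increasing, \eqref{eq:step} follows. Finally, if \eqref{eq:step} is strict with positive probability in some round, then iterating expectations gives $\E[|S_n|^2]<\psi_n(|\bar\mu|^2)$. This proves the last assertion.
\end{proof}

The construction has a continuous-time version, proved in Appendix~\ref{app:cont}.

\begin{theorem}\label{thm:cont}
Let $\mu$ be a law on $[0,\infty)$ with mean $1$ and second moment $e^c$. There is a nonnegative c\`adl\`ag martingale $(X_t)_{0\le t\le1}$ with $X_0=1$, $X_1\sim\mu$ and
\[
\E[(X_t-X_s)^2\mid\F_s]=(e^{c(t-s)}-1)X_s^2\quad\text{a.s.\ for all }s\le t.
\]
Likewise, every law on $\R$ with mean $0$ and variance $1$ is the law at time $1$ of a c\`adl\`ag martingale started at $0$ with $\E[(X_t-X_s)^2\mid\F_s]=t-s$.
\end{theorem}

Thus the conditional variance identity of GBM, imposed on every time interval, is compatible with every terminal law that has the right two moments.

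For many assets no such statement is available, even up to a constant. The following is proved in Appendix~\ref{app:exact}.

\begin{proposition}\label{prop:exact}
If $T\ge\min(n,d)$, then every centered law on $\R^d$ with covariance $I$ is the terminal law of a martingale satisfying MVC for $TI$. If $d\ge3$ and $T<\min(n,3d)/16$, this fails for the uniform law on the $2d$ points $\pm\sqrt d\,e_i$.
\end{proposition}

Nature therefore needs a different strategy. She draws a fresh copy of the target in each round and chooses only its scale adaptively. Against a convex payoff, the copies other than the one with the largest scale cannot hurt her.

\begin{lemma}\label{lem:lift}
Let $X$ be centered with $\E[XX^\top]\preceq\Sigma$, and let $A\in\A_n$ be independent of $X$. There is a martingale satisfying MVC such that $\E[g(S_n)]\ge\E[g(A^*X)]$ for every convex payoff $g$.
\end{lemma}

\begin{proof}
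Let $X_1,\dots,X_n$ be independent copies of $X$, independent of $A$, and put $Z_m=A_mX_m$. With $\G_m=\sigma(A_k,X_k:k\le m)$, we have $\E[Z_m\mid\G_{m-1}]=0$ and
\[
\E[Z_mZ_m^\top\mid\G_{m-1}]=\E[A_m^2\mid A_1,\dots,A_{m-1}]\;\E[XX^\top]\preceq\Sigma/n.
\]
Let $J$ be the first index with $A_J=A^*$. Since $J$ is a function of $A$, the vector $X_J$ has the law of $X$ and is independent of $A$. Given $(A,X_J)$, the other copies are still centered. Hence $\E[S_n\mid A,X_J]=A^*X_J$, and Jensen's inequality finishes the proof.
\end{proof}

This strategy seems wasteful, since it benefits from only one of its moves. For best-of options in high dimension, however, Nature can do essentially no better, because she is unlikely to move the same asset twice by a noticeable amount.

\begin{lemma}\label{lem:sharp}
Fix $n$. If any of the three constants in Theorem~\ref{thm:many} is increased, then the corresponding inequality fails for some payoff in every sufficiently large dimension.
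\end{lemma}

\begin{proof}
Take $\Sigma=I/d$ and write $M(x)=\max_ix_i$. Let $X=e_J-\frac1d(1,\dots,1)$, with $J$ uniform on $\{1,\dots,d\}$. Then $X$ is centered, $\E[XX^\top]\preceq\Sigma$, and $M(X)=1-1/d$.

Let $S$ be any process satisfying MVC, and put $A_m=\max_i|Z_{m,i}|$. Then
\[
\E[A_m^2\mid\F_{m-1}]\le\tr(\Sigma)/n=1/n,
\]
so $A\in\A_n$. Define
\[
\eta=\max_i\max_{k<m}\min(|Z_{k,i}|,|Z_{m,i}|),
\]
with $\eta=0$ if $n=1$. In each coordinate, every increment but the largest has absolute value at most $\eta$. Therefore
\begin{equation}\label{eq:once}
M(S_n)\le A^*+n\eta.
\end{equation}
Conditioning on $\F_{m-1}$ and using the diagonal entries of MVC, we get
\[
\E[\eta^4]\le\sum_{i=1}^d\sum_{k<m}\E[Z_{k,i}^2Z_{m,i}^2]\le d\binom n2\frac1{(nd)^2}\le\frac1d.
\]
In particular $\E[\eta]\le d^{-1/4}$.

For $0\le K<1$ let $g_K=(M-K)_+$, which is convex and nonnegative. The hedge $H=0$ and \eqref{eq:once} give the first bound below, and the vector $\lambda X$ gives the second for every $\lambda>0$:
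\[
W_n(g_K;\Sigma)\le\varphi_n(K)+nd^{-1/4},\qquad
\Lambda(g_K;\lambda^2\Sigma)\ge\lambda(1-1/d)-K.
\]
With $K=0$, these show that (a) fails for large $d$ if $\kappa_n$ is replaced by $\lambda>\kappa_n$. For (b), given $\rho'>\rho_n$, choose $K$ with $\varphi_n(K)<\rho'(1-K)$ and take $\lambda=1$.

For (c), let $g=\mathbf 1\{M\ge1-1/d\}$, so that $\Lambda(g;\Sigma)=1$. The case $n=1$ is clear. For $n\ge2$, fix $0<\varepsilon<1/10$ and let $d\ge1/\varepsilon$. By \eqref{eq:once}, the option pays only if $A^*\ge1-2\varepsilon$ or $n\eta>\varepsilon$. Applying Markov's inequality conditionally in each round,
\[
W_n(g;\Sigma)\le1-\Big(1-\frac1{n(1-2\varepsilon)^2}\Big)^n+\frac{nd^{-1/4}}\varepsilon.
\]
Let $d\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The last lemma concerns only the scalar problem. Its proof is in Appendix~\ref{app:const}.

\begin{lemma}\label{lem:const}
The sequences $\kappa_n$ and $\rho_n$ converge to their infima $\kappa$ and $\rho$, and
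\[
\frac{79}{96}\le\kappa\le\Big(\frac{10}{19}\Big)^{1/4},\qquad0.76\le\rho\le\kappa.
\]
\end{lemma}

\appendix

\section{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}

\paragraph{The majorant.} This is classical moment duality \cite{Isii}, and we include the short argument. Let $(D,s_0,Q_0)$ be $([0,\infty),1,e^c-1)$ for one asset and $(\R^d,0,\Sigma)$ for many. For a vector $z$ and a symmetric matrix $Q$, define
\[
h(z,Q)=\sup\big\{\E[g(X)]:\ X\in D,\ \E[X-s_0]=z,\ \E[(X-s_0)(X-s_0)^\top]\preceq Q\big\},
\]
with $\sup\emptyset=-\infty$. The moment bound is $h(0,Q_0)$.

Mixing laws shows that $h$ is concave, and the growth bound on $g$ shows that $h<+\infty$. For $(z,Q)$ near $(0,Q_0)$ the constant $X=s_0+z$ is feasible, so $h$ is finite there. Hence $h$ has a supergradient $(p,\Gamma)$ at $(0,Q_0)$. Since $h$ is nondecreasing in $Q$, we have $\Gamma\succeq0$. Whenever $s_0+z\in D$,
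\[
g(s_0+z)\le h(z,zz^\top)\le h(0,Q_0)+p\cdot z+z^\top\Gamma z-\tr(\Gamma Q_0).
\]
Call the right side $q(s_0+z)$. Then $q$ is a convex quadratic majorant of $g$ with $q(s_0)+\tr(\Gamma Q_0)=h(0,Q_0)$. In both cases this is the stated identity for the coefficients.

\paragraph{The hedge.} For one asset put $\gamma_m=\gamma e^{c(1-m/n)}$ and $\Phi_m=a+bS_m+\gamma_mS_m^2$. Then $\Phi_0=\Lambda(g)$, $\Phi_n\ge g(S_n)$, and on every path
\[
\Phi_m-\Phi_{m-1}-H_mZ_m=\gamma_m\big(Z_m^2-(e^{c/n}-1)S_{m-1}^2\big).
\]
Under DVC the right side has nonpositive mean. Summing over $m$ gives $L_n(H,S)\le\Lambda(g)$. For many assets, expanding $S_n^\top\Gamma S_n$ gives
\[
g(S_n)-\sum_mH_m\cdot Z_m\le a+\sum_mZ_m^\top\Gamma Z_m,
\]
and under MVC the right side has mean at most $a+\tr(\Gamma\Sigma)$. \qed

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

Apply Lemma~\ref{lem:urn} with $n=2^j$ and $\psi(y)=e^{c/n}y$, and call the resulting martingale $X^j$, indexed by the times $m/n$. For grid times $s\le t$, the equality case gives
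\[
\E[(X^j_t)^2\mid\F_s]=e^{c(t-s)}(X^j_s)^2.
\]
Every $X^j_t$ is a conditional expectation of a variable with law $\mu$, so the squares $(X^j_t)^2$ are uniformly integrable over all $j$ and $t$. Along a diagonal subsequence, the finite-dimensional laws converge to those of a nonnegative process $Y$ indexed by the dyadic rationals of $[0,1]$, with $Y_0=1$ and $Y_1\sim\mu$.

Let $s\le t$ be dyadic, and let $U$ be a bounded continuous function of finitely many coordinates up to time $s$. By uniform integrability,
\[
\E[(Y_t-Y_s)U]=0,\qquad\E\big[(Y_t^2-e^{c(t-s)}Y_s^2)U\big]=0.
\]
Thus $Y_t$ and $e^{-ct}Y_t^2$ are martingales in the filtration of $Y$. In particular $\E[(Y_t-Y_s)^2]=e^{ct}-e^{cs}$.

Let $(\F_t)_{0\le t\le1}$ be the completed right-continuous filtration generated by $Y$, and let $X_t$ be a c\`adl\`ag version of $\E[Y_1\mid\F_t]$. For $t<1$, backward martingale convergence shows that $Y_r\to X_t$ in $L^2$ as dyadic $r\downarrow t$. By the formula for $\E[(Y_t-Y_s)^2]$, the processes $X$ and $Y$ agree at dyadic times. Also $Y_r^2\to X_t^2$ in $L^1$, so $e^{-ct}X_t^2$ is an $(\F_t)$-martingale. Together with the martingale property of $X$, this is the required identity.

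For the second assertion, use $\psi(y)=y+1/n$ and replace $e^{-ct}Y_t^2$ by $Y_t^2-t$. \qed

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

If $T\ge n$, Nature can reach the target in the first round. If $T\ge d$, apply Lemma~\ref{lem:urn} with $\psi(y)=y+d/n$. Each conditional covariance matrix then has trace at most $d/n$, so it is at most $TI/n$.

For the second assertion, suppose that $S$ is a martingale satisfying MVC for $TI$, and that $S_n$ is uniform on the points $\pm\sqrt d\,e_i$. Let $p_m$ be the largest conditional probability of one of these points given $\F_m$. By orthogonality of increments, the conditional covariance of $S_n$ given $\F_m$ is at most $TI$. Along the axis of the most likely point, all other points lie on one side of it at distance at least $\sqrt d$. So the conditional variance along that axis is at least $d\,p_m(1-p_m)$. Since $T<3d/16$, it follows that $p_m\notin[1/4,3/4]$.

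If $p_m<1/4$, then $\|S_m\|_\infty<\sqrt d/4$. If $p_m>3/4$, then $\|S_m\|_\infty>\sqrt d/2$. To pass from the first case to the second therefore takes an increment of norm at least $\sqrt d/4$. By Markov's inequality, this has conditional probability at most $16T/n<1$. As $p_0=1/(2d)<1/4$, we obtain
\[
\P(p_n<1/4)\ge(1-16T/n)^n>0.
\]
But $p_n=1$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:const}}\label{app:const}

\paragraph{Convergence.} Let $N\ge n$ and $A\in\A_N$. Divide the indices into $n$ consecutive blocks of length at most $\lceil N/n\rceil$, and put $\lambda=(n\lceil N/n\rceil/N)^{1/2}\ge1$. The square of a maximum is at most the sum of the squares, so the block maxima divided by $\lambda$ form an element of $\A_n$. Since $\E[A^*]\le1$, this gives
\[
\varphi_N(K)\le\varphi_n(K)+1-1/\lambda.
\]
Letting $N\to\infty$ shows that $\varphi_N(K)$ converges to $\varphi(K):=\inf_n\varphi_n(K)$. In particular $\kappa_n\to\kappa=\varphi(0)$. Exchanging infima gives $\rho=\inf_K\varphi(K)/(1-K)$. For each $K$ we have $\limsup_n\rho_n\le\varphi(K)/(1-K)$, so $\rho_n\to\rho$.

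\paragraph{Lower bounds.} We build sequences in $\A_n$ from marked point processes on $[0,1]$. At time $t$ there is a predictable \emph{candidate} $a_t>0$, and a point with mark $a_t$ arrives at rate $a_t^{-2}$. The sum of the squared marks in an interval then has conditional mean equal to the length of the interval. Let $A_m$ be the largest mark in $((m-1)/n,m/n]$, or $0$ if there is none. Then $A\in\A_n$, and $A^*$ is the largest mark overall, whatever the value of $n$. Hence
\begin{equation}\label{eq:marks}
K+\varphi(K)\ge\E[\max(K,A^*)].
\end{equation}

The \emph{doubling rule from $x>0$} keeps a level $Y$, initially $x$. Its candidate is $2Y$, and each point doubles the level. So $Y$ is the maximum of $x$ and the marks produced so far. It is a jump process with bounded rates and generator
\[
\mathcal Lh(y)=\frac{h(2y)-h(y)}{4y^2}.
\]
The generator maps $y$ to $1/(4y)$, and maps $1/y$ to $-1/(8y^3)$. Since $Y\ge x$, Dynkin's formula gives $\E[1/Y_t]\ge1/x-t/(8x^3)$. A second application gives
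\[
\E[Y_s]\ge U(s,x):=x+\frac s{4x}-\frac{s^2}{64x^3}.
\]

If $2/3\le K<1$, use the doubling rule from $K$. Since $1/(4K)\ge1-K$,
\[
\varphi(K)\ge\frac1{4K}\Big(1-\frac1{16K^2}\Big)\ge\frac{55}{64}(1-K).
\]

If $0\le K\le2/3$, put $s_0=9K^2/4\le1$. As long as no point has arrived and the remaining time $s$ exceeds $s_0$, use the candidate $\sqrt s$. The arrival rate is then $1/s$. So the remaining time at the first point has density $1$ on $(s_0,1)$, and with probability $s_0$ there is no point in this phase. After a point at remaining time $s$, switch to the doubling rule from $\sqrt s$. If there is no point, switch at remaining time $s_0$ to the doubling rule from $K$. We have
\[
U(s,\sqrt s)=\frac{79}{64}\sqrt s,\qquad U(s_0,K)=\frac{1519}{1024}K,
\]
where the second case does not occur if $K=0$. By \eqref{eq:marks},
\[
K+\varphi(K)\ge\int_{s_0}^1\frac{79}{64}\sqrt s\,ds+s_0\,\frac{1519}{1024}K=\frac{79}{96}+\frac{2295}{4096}K^3.
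\]
Taking $K=0$ gives $\kappa\ge79/96$. Since $2295/4096>0.56$, we also get
\[
\varphi(K)-0.76(1-K)\ge\frac{79}{96}-0.76+0.56K^3-0.24K\ge\frac{79}{96}-0.76-\frac{0.16}{\sqrt7}>0,
\]
where the cubic is minimized at $K=1/\sqrt7$. The two ranges of $K$ together give $\rho\ge0.76$.

\paragraph{Upper bound.} Let $\tau=10/19$ and $w(s,y)=(y^2+sy+\tau s^2)^{1/4}$. We claim that
\begin{equation}\label{eq:super}
w(s,z)\le w(s,y)+z\,\partial_sw(s,y)\quad\text{for all }s>0\text{ and }y,z\ge0.
\end{equation}
By homogeneity we may take $s=1$. Put
\[
P=y^2+y+\tau,\qquad r=\frac1{y+2\tau}\in\Big(0,\frac1{2\tau}\Big],\qquad u=\frac z{4Pr}.
\]
Then \eqref{eq:super} says that $(z^2+z+\tau)/P\le(1+u)^4$. Substituting $y=1/r-2\tau$ gives
\[
Pr^2=p(r):=1-(4\tau-1)r+\tau(4\tau-1)r^2.
\]
This quadratic is convex, and its minimum is $p(1/(2\tau))=1/(4\tau)$. Consequently
\[
\frac{z^2+z+\tau}P=16p(r)u^2+4ru+\frac{\tau r^2}{p(r)}\le16p(r)u^2+4ru+4\tau^2r^2.
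\]
For fixed $u\ge0$ the right side is convex in $r$, so it suffices to check the two endpoints. At $r=0$ it equals $16u^2\le(1+u)^4$. At $r=1/(2\tau)$ it equals $1+3.8u+7.6u^2$, and
\[
(1+u)^4-(1+3.8u+7.6u^2)=u\big(0.04+4(u-0.2)^2+u^3\big)\ge0.
\]
This proves \eqref{eq:super}.

Now fix $\varepsilon>0$ and $A\in\A_n$. Put $s_m=\varepsilon+1-m/n$ and $R_m=\max_{k\le m}A_k^2$, with $R_0=0$. The variable $R_m$ equals either $R_{m-1}$ or $A_m^2$, and $\partial_sw\ge0$. So \eqref{eq:super} gives
\[
w(s_m,R_m)\le w(s_m,R_{m-1})+A_m^2\,\partial_sw(s_m,R_{m-1}).
\]
The function $\partial_s^2w$ is continuous on the closed quadrant away from the origin and homogeneous of degree $-3/2$. It is therefore bounded on $\{s\ge\varepsilon,\ y\ge0\}$. Taking conditional expectations and using Taylor's theorem, we obtain
\[
\E[w(s_m,R_m)]\le\E[w(s_{m-1},R_{m-1})]+C_\varepsilon/n^2,
\]
where $C_\varepsilon$ depends only on $\varepsilon$. Since $w(\varepsilon,R_n)\ge A^*$, summing over $m$ yields
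\[
\kappa_n\le w(1+\varepsilon,0)+C_\varepsilon/n=\tau^{1/4}\sqrt{1+\varepsilon}+C_\varepsilon/n.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\kappa\le(10/19)^{1/4}<0.852$. \qed

\end{document}
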